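# Converse variations on a theorem of Kahane

Claude

*Autonomous unpublished manuscript*

## Introduction, the idempotent condition and programme

A signal carried by few points can often be recovered from few of its Fourier coefficients, by choosing the function of least $\ell^1$ norm that has those coefficients. Let $G$ be a finite abelian group of order $N\ge2$, usually $\mathbb Z_N$. Frequencies $\omega\in\hat G$ are characters, and $\hat x(\omega)=\sum_t x(t)\overline{\omega(t)}$. Given $\Omega\subset\hat G$, the procedure returns $x$ exactly when

$(i)$ *$\hat x$ is the unique extension of $\hat x|_\Omega$ of least norm in $A(\hat G)=\mathcal F\ell^1(G)$.*

For $s\le N$, say that $\Omega$ satisfies $(i)_s$ if $(i)$ holds for every $x$ carried by at most $s$ points. By the work of Candès, Romberg and Tao [3, 4], there are such sets with only $s(\log N)^{O(1)}$ elements.

Kahane [10] obtains $(i)_s$ from a condition on a single function $K$:

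$(iv)_\sigma$ *$|K(t)|<|K(0)|/(2\sigma)$ for every $t\neq0$.*

His variant $V1$ says that $\Omega$ satisfies $(i)_\sigma$ whenever its idempotent $K=\sum_{\omega\in\Omega}\omega$ satisfies $(iv)_\sigma$. Any other $K$ with spectrum in $\Omega$ serves as well [10, 11].

Is there a converse? It cannot preserve the sparsity, since $(iv)_\sigma$ requires at least a constant times $\min(\sigma^2,N)$ frequencies. So fix $\sigma$, for instance $\sigma=2$, and suppose that $\Omega$ reconstructs all signals carried by $s$ points, with $s$ enormous. Must $\Omega$ carry the spectrum of some $K$ satisfying $(iv)_\sigma$? Can $K$ be an idempotent?

The answer depends on how close $|\Omega|$ is to $s$.

**Theorem.** *There are absolute constants $c,C>0$ such that the following holds for every integer $\sigma\ge2$ and every $s\ge s_0(\sigma)$.*

*(a) If a set $\Omega$ of frequencies of $\mathbb Z_N$ satisfies $(i)_s$ and*
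$$|\Omega|\le s^{1+c/(\sigma\log\sigma)},$$
*then the idempotent of some subset of $\Omega$ satisfies $(iv)_\sigma$.*

*(b) For every $N$ with $C\log^3s\le\log N\le s^{1/\sigma}$, there is a set $\Omega$ of frequencies of $\mathbb Z_N$ satisfying $(i)_s$ and*
$$|\Omega|\le s^{1+C/\sigma},$$
*such that no function with spectrum in $\Omega$, idempotent or not, satisfies $(iv)_\sigma$.*

*In the groups $\mathbb Z_p^n$, with $p$ a fixed prime, both statements hold without the factor $\log\sigma$, with constants depending on $p$.*

Thus sets of $s^{1+o(1)}$ frequencies obey the converse for every fixed $\sigma$, and no exponent greater than $1$ has this property.

Condition $(iv)$ is the Fourier case of the coherence criterion of Donoho–Elad [6] and Gribonval–Nielsen [8]. Juditsky and Nemirovski [9] optimized criteria of this type by linear programming, and showed that they cannot certify much more than the square root of the number of measurements. The closest work I know is that of Cahill, Chen and Wang [2]. They construct matrices with $O(s\log^4N)$ rows which recover all $s$-sparse vectors, but whose null space is not that of a restricted isometry. They adjoin to a good null space one vector that has a fixed fraction of its mass at one point. Their example shows that the analogue of (a) is false for general matrices. The same device does not give (b), since a Fourier null space must also contain every translate of the new vector.

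Variants $W1$ and $W'1$ prove (a), in every finite abelian group. They use Riesz products, in the spirit of Chang's work on large spectra [5]. Variant $W2$ is an inequality for words with erased letters, and $W3$ deduces (b) from it. The set in $W3$ is a relative of Ruzsa's niveau sets [13]. Undoing erasures with signed weights is an idea from population recovery [12, 15], and heavy and light edges come from Sleator and Tarjan [14]. Apart from classical tools, two published results are used, one from [7] and one from [1]. Each is stated where it is needed.

## What reconstruction imposes on $\Omega$, variant $W1$

Assume $(i)_s$, and let $x$ be carried by $s$ points. The function $y$ defined by $\hat y=\hat x1_\Omega$ competes with $x$, so $\|x\|_1\le\|y\|_1\le\sqrt N\|y\|_2$. Hence
$$\|x\|_1^2\le\sum_\Omega|\hat x|^2.\tag{1}$$

This is most useful when $|x|$ is nearly constant on $s$ points, so we spread out a given function. Let $v\neq0$ be carried by $Q$, and let $U$ be a nonempty set with $|U+Q|\le s$. Put independent standard complex Gaussian variables on $U$, and let $x$ be their convolution with $v$. The variance $V(t)=\sum_{b\in U}|v(t-b)|^2$ of $x(t)$ is at most $\|v\|_2^2$. Therefore
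$$E\|x\|_1=\frac{\sqrt\pi}2\sum_t\sqrt{V(t)}\ge\frac{\sqrt\pi}2\sum_t\frac{V(t)}{\|v\|_2}=\frac{\sqrt\pi}2|U|\,\|v\|_2 .$$
Since $E|\hat x|^2=|U||\hat v|^2$, inequality (1) gives $\sum_\Omega|\hat v|^2\ge\frac\pi4|U|\,\|v\|_2^2$.

Now replace $U$ by the union of $J=\lfloor s/|U+Q|\rfloor$ independent uniform translates of $U$. The sum of this union with $Q$ still has at most $s$ points. As $J|U|\le N$, the expected size of the union is
$$N\big(1-(1-|U|/N)^J\big)\ge \frac{J|U|}2\ge\frac{s|U|}{4|U+Q|}.$$
We conclude that
$$\sum_\Omega|\hat v|^2\ge\frac s6\,\frac{|U|}{|U+Q|}\,\|v\|_2^2\qquad\text{whenever }|U+Q|\le s.\tag{2}$$

Fix $0<\varepsilon\le\frac12$ and put $n=\lceil\sqrt s/12\rceil$. Let $\mathcal P$ be the set of probabilities on $\Omega$ whose atoms are at most $1/n$. It is nonempty, because $(i)_s$ forces $|\Omega|\ge s$. Suppose that
$$\max_{t\ne0}\Big|\sum_\omega\nu(\omega)\omega(t)\Big|\ge\varepsilon\qquad\text{for every }\nu\in\mathcal P.\tag{3}$$
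By the minimax theorem there is a random pair $(t,\theta)$, with $t\neq0$ and $|\theta|=1$, such that
$$H(\omega)=E\,\mathrm{Re}\,(\theta\omega(t))$$
has mean at least $\varepsilon$ under every $\nu\in\mathcal P$. So $H\ge\varepsilon$ on $\Omega$, except at $n-1<\sqrt s/12$ points at most. Moreover $|H|\le1$, and $H$ has mean zero on $\hat G$.

Take $r$ independent copies $(t_l,\theta_l)$ and put
$$v=(\delta_0-\bar\theta_1\delta_{t_1})*\dots*(\delta_0-\bar\theta_r\delta_{t_r}),\qquad Q=\{0,t_1\}+\dots+\{0,t_r\}.$$
Then $E|\hat v|^2=2^r(1-H)^r$. Parseval's formula and Jensen's inequality give $E\|v\|_2^2\ge2^r$.

Suppose that, whatever the $t_l$, we can find a nonempty $U$ with
$$|U+Q|\le s,\qquad|U+Q|\le\kappa|U|,\tag{4}$$
where $\kappa$ is a fixed number with $\kappa2^r\le\sqrt s$. Taking expectations in (2) gives
$$\frac s{6\kappa}\le\sum_\Omega(1-H)^r\le|\Omega|e^{-\varepsilon r}+\frac{\sqrt s}{12}2^r\le|\Omega|e^{-\varepsilon r}+\frac s{12\kappa},$$
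that is,
$$|\Omega|\ge\frac{s\,e^{\varepsilon r}}{12\kappa}.\tag{5}$$

To obtain (4) in an arbitrary group, let
$$M=\lceil4/\varepsilon^2\rceil,\qquad r=\Big\lfloor\frac{\log s}{2\log(3/\varepsilon)}\Big\rfloor .$$
The iterated sumsets $\{0\},Q,2Q,\dots,MQ$ increase, and $|MQ|\le(M+1)^r\le s$. So one of the $M$ consecutive ratios of their sizes is at most
$$(M+1)^{r/M}\le e^{r/\sqrt M}\le e^{\varepsilon r/2}.$$
This gives (4) with $\kappa=e^{\varepsilon r/2}$, and $\kappa2^r\le6^r\le\sqrt s$.

If $G$ has exponent $p$, take instead $r=\lfloor\log s/\log(2p)\rfloor$, and let $U$ be the subgroup generated by the $t_l$. Then (4) holds with $\kappa=1$, and $2^r\le\sqrt s$.

In both cases (5) gives $|\Omega|>s^{1+\gamma}/20$, where
$$\gamma=\frac{\varepsilon}{4\log(3/\varepsilon)}\ \text{ in general},\qquad\gamma=\frac\varepsilon{\log(2p)}\ \text{ in exponent }p.\tag{6}$$
For a smaller $\Omega$, assumption (3) is therefore false.

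**$W1$** *Let $0<\varepsilon\le\frac12$ and let $\gamma$ be as in (6). If $\Omega$ satisfies $(i)_s$ and $|\Omega|\le s^{1+\gamma}/20$, there is a probability $\nu$ on $\Omega$, with atoms at most $1/\lceil\sqrt s/12\rceil$, such that*
$$\Big|\sum_\omega\nu(\omega)\omega(t)\Big|<\varepsilon\qquad\text{for all }t\ne0.$$

## Random selection inside $\Omega$, variant $W'1$

The bound on the atoms lets us replace $\nu$ by a set. Keep each $\omega\in\Omega$ independently with probability $n\nu(\omega)$, and let $K$ be the idempotent of the set obtained. The real and imaginary parts of $K(t)-EK(t)$ are sums of independent centred variables bounded by $1$, of total variance at most $n$. By Bernstein's inequality, all of them are at most $\varepsilon n/4$ in modulus, except with probability at most $4Ne^{-\varepsilon^2n/48}$. When they are, we have, for $t\ne0$,
$$K(0)\ge\tfrac78n,\qquad|K(t)|\le\big(1+\tfrac{\sqrt2}4\big)\varepsilon n<2\varepsilon K(0).$$

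So it suffices that $n>48\varepsilon^{-2}\log(4N)$. For large $s$ this follows from the hypotheses of $W1$, by a known result [7, Theorem 10.11]:

*If a real matrix has $N$ columns, and every $2d$-sparse vector has least $\ell^1$ norm among the vectors with the same image, then the matrix has at least $d\log(N/4d)/\log9$ rows.*

Apply this with $d=\lfloor s/2\rfloor$ to the $2|\Omega|$ real and imaginary parts of the characters in $\Omega$. It gives $\log N=O(\log s+s^\gamma)$, which is $o(n)$ because $\gamma<\frac12$. Finally take $\varepsilon=1/(4\sigma)$.

**$W'1$** *Let $s\ge s_0(\sigma)$. Put $\gamma=1/(16\sigma\log(12\sigma))$, or $\gamma=1/(4\sigma\log(2p))$ if $G$ has exponent $p$. If $\Omega$ satisfies $(i)_s$ and $|\Omega|\le s^{1+\gamma}/20$, then the idempotent of some subset of $\Omega$ satisfies $(iv)_\sigma$.*

Halving $\gamma$ absorbs the factor $20$ for large $s$. This proves part (a).

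## Words with erased letters, variant $W2$

No group appears in this section. Let $s\ge2$ and $R=\log s$. Let $A\ge10$ be an absolute constant, to be chosen below. Take integers $k,j$ with
$$k\ge A^2R^2,\qquad 1\le j\le0.3k,$$
and put $\rho=j/k$.

Consider words $a=(a_1,\dots,a_k)$ over a finite alphabet. For $I\subset\{1,\dots,k\}$, let $a^I$ be the word $a$ with the letters in positions $I$ replaced by stars. For a starred word $y$, let $I(y)$ be the set of positions of its stars. Write $E_I$ for the mean over the sets $I$ with exactly $j$ elements.

Let $T$ be a nonempty set of at most $s$ words, and let $\lambda$ be a function of modulus $1$ on $T$. We shall construct a function $f$ on starred words such that $p(a)=E_If(a^I)$ satisfies
$$|p-\lambda|\le\tfrac14\ \text{ on }T,\qquad|p|\le\tfrac12\ \text{ off }T,\tag{7}$$
and such that, for an absolute constant $B$,
$$E_I\sum_{I(y)=I}|f(y)|^2\le\sqrt{8k}\;s^{B\rho}\,|T|.\tag{8}$$
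Property (7) is the counterpart of condition $(iii)$ in [10]. We shall use two standard inequalities:
$$P:=\binom kj\rho^j(1-\rho)^{k-j}\ge\frac1{\sqrt{8j}},\qquad e^{-2x}\le1-x\quad(0\le x\le0.79).\tag{9}$$

*The tree.* The prefixes of the words of $T$ form a tree of depth $k$, whose edges are labelled by letters. Let $|u|$ be the number of leaves below the node $u$. The *cost* of an edge from $u$ to $u'$ is $\log(|u|/|u'|)$. Along a path from the root to a leaf, the costs add up to $\log|T|\le R$.

At each inner node, choose one outgoing edge of least cost and call it *heavy*. The other edges are *light*, and each costs at least $\log2$. A light edge has *class $0$* if its cost exceeds $A\rho R$. It has *class $l\ge1$* if its cost lies in $(2^{-l}A\rho R,\ 2^{1-l}A\rho R]$. A path contains at most $R/\log2$ light edges, and at most $1/(A\rho)$ edges of class $0$.

Sums over paths will be estimated by the following remark.

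$(\ast)$ *Give each edge a weight $\tau\ge0$ and a discount $d\ge0$, and weight a path by the product of its $\tau$. Suppose that $\sum\tau e^{-d}\le\mu$ over the edges leaving any node, and that $\sum d\le\Delta$ along any path. Then the paths from the root to the leaves have total weight at most $\mu^ke^\Delta$. Those that use a given edge, of weight $\tau$, have total weight at most $\tau\mu^{k-1}e^\Delta$.*

Indeed, replacing each $\tau$ by $\tau e^{-d}$ loses at most a factor $e^\Delta$, and one then sums level by level.

*Definition of $f$.* A *reading* of a starred word $y$ is a walk from the root to a leaf, whose $i$-th step obeys these rules.

- If $y_i$ is a star or labels the heavy edge, follow the heavy edge, with coefficient $1$.
- If $y_i$ labels a light edge, one may follow that edge, with coefficient $1/(1-\rho)$. This step is a *turn*.
- If $y_i$ labels a light edge of class $l\ge1$, one may instead follow the heavy edge, with coefficient $-\rho/(1-\rho)$. This step is a *correction*.
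- If $y_i$ is a letter that labels no edge, no step is possible.

A turn or correction inherits the cost and class of the light edge concerned. Let $T_l$ and $C_l$ count the turns and corrections of class $l$. The reading is *admissible* if
$$C_l\le36\rho T_l+6(l+A)\qquad\text{for every }l\ge1.\tag{10}$$
The value of a reading is the product of its coefficients, times the value of $\lambda$ at its leaf. Define $f(y)$ as the sum of the values of the admissible readings of $y$.

If letters were erased independently with probability $\rho$, a correction would cancel, on average, the wrong step caused by erasing a light letter. Unlimited corrections would make $f$ too large, and (10) limits them separately at each scale of cost.

*Proof of (8).* Fix $y$, and apply $(\ast)$ to the absolute values of the coefficients, with discount $4\rho$ on light edges and $0$ on heavy edges. Since $e^{-4\rho}\le1-2\rho$, we may take $\mu=1$ and $\Delta=6\rho R$. Thus $|f|\le s^{6\rho}$. Also
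$$E_I\sum_{I(y)=I}|f(y)|\le\frac1P\sum_y\rho^{|I(y)|}(1-\rho)^{k-|I(y)|}|f(y)|.\tag{11}$$

The turns of a reading cost at most $R$ in all. So the corrections of an admissible reading cost at most
$$\sum_{l\ge1}2^{1-l}A\rho R\,\big(36\rho T_l+6(l+A)\big)\le B_1\rho R,\qquad B_1=72+12A(A+2).$$
At the price of a factor $s^{B_1\rho}$, we may therefore multiply each correction by $e^{-\text{cost}}$ and then drop the admissibility condition.

Now fix a leaf, and sum in (11) over all $y$ and all readings that end at this leaf. The sum is a product over the edges of the path. A light edge contributes $1$. A heavy edge from $u$ to $u'$ contributes at most
$$\rho+(1-\rho)+\rho\sum_{\text{light edges from }u}e^{-\text{cost}}=1+\rho\Big(1-\frac{|u'|}{|u|}\Big)\le\Big(\frac{|u|}{|u'|}\Big)^\rho .$$
The product is at most $s^\rho$. Hence (11) is at most $\sqrt{8j}\,s^{(B_1+1)\rho}|T|$. Multiplying by the bound on $|f|$ gives (8), with $B=B_1+7$.

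*Proof of (7).* Fix a word $a$. For $\zeta=e^{i\theta}$, $|\theta|\le\pi$, put
$$F(\zeta)=\sum_{I\subset\{1,\dots,k\}}(\rho\zeta)^{|I|}(1-\rho)^{k-|I|}f(a^I).$$
The coefficient of $\zeta^j$ in $F$ is $Pp(a)$. Write
$$m=1-\rho+\rho\zeta,\qquad\delta=|\zeta-1|,\qquad\mu=e^{-\rho\delta^2/10},\qquad\Delta=5\rho\delta R+2/A.$$
Since $|m|^2=1-\rho(1-\rho)\delta^2$, we have $|m|\le\mu$. Also $\mu\ge1-\rho\delta/5\ge0.88$.

Expanding $f$ expresses $F$ as a sum over admissible walks. The $i$-th step of such a walk is as follows.

- If $a_i$ labels the heavy edge, the walk follows it with coefficient $m$.
- If $a_i$ labels no edge, the walk follows the heavy edge with coefficient $\rho\zeta$.
- If $a_i$ labels a light edge, the step is a turn (coefficient $1$), an erasure ($\rho\zeta$), or, in classes $l\ge1$, a correction ($-\rho$). The last two follow the heavy edge.

For a set $\mathcal L$ of classes $l\ge1$, let $F_{\mathcal L}$ be the sum over all the walks that violate (10) for each $l\in\mathcal L$. Only finitely many classes occur, and inclusion–exclusion gives $F=\sum_{\mathcal L}(-1)^{|\mathcal L|}F_{\mathcal L}$.

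To bound $F_{\mathcal L}$, consider first a class $l\ge1$ outside $\mathcal L$. An erasure and a correction of this class lead to the same node, and the condition defining $F_{\mathcal L}$ does not distinguish them. We merge them into one step, of coefficient $\rho(\zeta-1)$. Then we take absolute values. For $l\in\mathcal L$, we bound the indicator of the violation by
$$e^{C_l/6}\,e^{-6\rho T_l}\,e^{-l-A}.$$
Apart from the factors $e^{-l-A}$, this leaves the following edge weights. All other weights and discounts are zero.

| $a_i$ labels | heavy edge | light edge labelled $a_i$ | its discount |
|---|---|---|---|
| the heavy edge | $\lvert m\rvert$ | | |
| no edge | $\rho$ | | |
| an edge of class $0$ | $\rho$ | $1$ | $3\rho\delta+2\rho$ |
| an edge of class $l\ge1$, $l\notin\mathcal L$ | $\rho\delta$ | $1$ | $3\rho\delta$ |
| an edge of class $l\in\mathcal L$ | $\rho(1+e^{1/6})$ | $e^{-6\rho}$ | $0$ |

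In each row the discounted sum is at most $\mu$. For the last three rows, use (9) with $x=\rho+0.2\rho\delta$, $x=1.2\rho\delta$ and $x=2.6\rho$ respectively. The discounts along a path total at most $\Delta$. So $(\ast)$ gives
$$\sum_{\mathcal L\ne\emptyset}|F_{\mathcal L}|\le\mu^ke^\Delta\Big(\prod_{l\ge1}(1+e^{-l-A})-1\Big)\le\frac{\mu^ke^\Delta}A.\tag{12}$$

In $F_\emptyset$, single out the *principal path*. It follows the edge labelled $a_i$ when there is one, and the heavy edge otherwise. Let $b$ be its number of light edges, and $h$ the number of steps at which $a_i$ labels no edge. Its coefficient is $m^{k-b-h}(\rho\zeta)^h$. We have $h=0$ exactly when $a\in T$, and its leaf is then $a$.

Any other path of nonzero weight first leaves the principal path at one of its $b$ turns, along the heavy edge. By the last assertion of $(\ast)$, these other paths contribute at most
$$\mu^{k-1}e^\Delta\Big(\frac{\rho\delta R}{\log2}+\frac1A\Big)\le\mu^ke^\Delta\Delta.\tag{13}$$

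Put $x=\sqrt j\,|\theta|$. From $2|\theta|/\pi\le\delta\le|\theta|$ and $k\ge A^2R^2$, we get
$$\mu^k\le e^{-x^2/25},\qquad\Delta\le(5x+2)/A.$$
Extract the coefficient of $\zeta^j$ by integrating in $\theta$, and divide by $P$. By (9), the terms (12) and (13) contribute to $p(a)$ at most
$$\frac{\sqrt8}{\pi A}\int_0^\infty(5x+3)\exp\Big(-\frac{x^2}{25}+\frac{5x+2}A\Big)\,dx .$$
Choose $A$ large enough that this is at most $\frac18$.

The principal path contributes the value of $\lambda$ at its leaf, multiplied by
$$(1-\rho)^{-b}\binom{k-b-h}{j-h}\Big/\binom kj.\tag{14}$$
Here $b\le b^2\le R^2/\log^22\le k/10$. For $h=0$, the number (14) equals
$$\prod_{i=0}^{b-1}\Big(1-\frac{ij}{(k-i)(k-j)}\Big),$$
which lies between $1-b^2/k\ge0.9$ and $1$. For $h\ge1$, it is at most $j/(k-b)\le\frac13$ times this product. Since $\frac1{10}+\frac18\le\frac14$ and $\frac13+\frac18\le\frac12$, this proves (7).

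We shall use the construction in dual form. For a function $g$ on words, put
$$g_I(y)=\sum_{a^I=y}g(a),\qquad\mathcal E(g)=E_I\sum_y|g_I(y)|^2 .$$
Choose $\lambda$ so that $\lambda g=|g|$ on $T$, and consider the identity
$$\sum_ap(a)g(a)=E_I\sum_yf(y)g_I(y).$$
Bound its left side from below by (7). Bound its right side from above by (8) and the Cauchy–Schwarz inequality. This gives the following statement, which is trivial for empty $T$.

**$W2$** *There are absolute constants $A,B$ with the following property. Let $s\ge2$, $k\ge A^2\log^2s$, $1\le j\le0.3k$ and $\rho=j/k$. For every set $T$ of at most $s$ words of length $k$, and every function $g$ on these words and the other words of length $k$,*
$$\frac34\sum_{a\in T}|g(a)|-\frac12\sum_{a\notin T}|g(a)|\le\Big(\sqrt{8k}\;s^{B\rho}\,|T|\,\mathcal E(g)\Big)^{1/2}.$$

The bound does not depend on the size of the alphabet.

## Return to $\mathbb Z_N$, variant $W3$

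Given $s\ge2$ and $0<\varepsilon\le\frac14$, put
$$k=\lceil A^2\log^2s\rceil,\qquad j=\lceil\varepsilon k\rceil+1,\qquad\rho=j/k,$$
$$D=64\sqrt{8k}\,s^{1+B\rho},\qquad L=\lceil6k^2D\rceil,\qquad q=L^5 .$$
Then $\rho\le\varepsilon+2/k\le0.3$, and
$$D=O(s^{1+B\varepsilon}\log s),\qquad k\log q=O(\log^3s).\tag{15}$$
Let $G=\mathbb Z_N$ with $N\ge q^k$. Take the alphabet $\{0,\dots,q-1\}$, and let $e_i=q^{i-1}\in G$. The map $\phi(a)=\sum a_ie_i$ from words to $G$ is injective.

Call a function $z\neq0$ on $G$ *concentrated* if some set $S$ of at most $s$ points carries at least half of $\|z\|_1$. By the triangle inequality, $\Omega$ satisfies $(i)_s$ as soon as no concentrated $z$ has $\hat z|_\Omega=0$. This is condition $(ii)$ of [10].

*Transfer of $W2$.* Let $z$ be concentrated on $S$. For $t\in G$, put
$$g_t(a)=z(t+\phi(a)),\qquad T_t=\{a:\ t+\phi(a)\in S\}.$$
Then $|T_t|\le s$ and $\sum_t|T_t|\le q^ks$. Sum the inequalities $W2$ over $t$ and apply Cauchy–Schwarz:
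$$\frac{q^k}8\|z\|_1\le\Big(\sqrt{8k}\,s^{1+B\rho}q^k\sum_t\mathcal E(g_t)\Big)^{1/2}.$$

Let $P_I=\{\sum_{i\in I}a_ie_i:0\le a_i<q\}$. Define probabilities on $\hat G$ by
$$\nu_I(\omega)=\frac{|\widehat{1_{P_I}}(\omega)|^2}{N|P_I|},\qquad\bar\nu=E_I\nu_I .$$
By Parseval's formula,
$$\sum_t\mathcal E(g_t)=q^{k-j}\,E_I\sum_t\Big|\sum_{b\in P_I}z(t+b)\Big|^2=q^k\int|\hat z|^2d\bar\nu .$$
So every concentrated $z$ satisfies
$$\|z\|_1^2\le D\int|\hat z|^2\,d\bar\nu.\tag{16}$$

*The set $\Sigma$.* For each $i$, write $\omega(e_i)=\exp(2\pi\sqrt{-1}\,\xi_i)$ with $|\xi_i|\le\frac12$. Let $\Sigma$ be the set of $\omega$ for which $j$ of the $\xi_i$ satisfy $|\xi_i|\le1/(2L^2)$, and the other $k-j$ satisfy $|\xi_i|>1/(2L)$. It carries almost all of $\bar\nu$. To see this, note that
$$\int\omega(t)\,d\nu_I=\frac{|P_I\cap(P_I+t)|}{|P_I|}.$$

If $i\in I$, it follows that $\int|1-\omega(e_i)|^2d\nu_I\le2/q$. As $|1-\omega(e_i)|\ge4|\xi_i|$, Markov's inequality gives $\nu_I\big(|\xi_i|>1/(2L^2)\big)\le1/L$.

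If $i\notin I$, the translates $P_I+le_i$ with $0\le l<L$ are disjoint. So $\sum_{0\le l<L}\omega(le_i)$ has mean square $L$ under $\nu_I$. Its modulus is at least $2L/\pi$ when $|\xi_i|\le1/(2L)$. Therefore
$$\nu_I\big(|\xi_i|\le1/(2L)\big)\le3/L.\tag{17}$$
This also holds for $I=\emptyset$, that is, for the uniform probability on $\hat G$.

Thus $\bar\nu(\hat G\setminus\Sigma)\le3k/L\le1/(2D)$. Let $\nu$ be $\bar\nu$ conditioned on $\Sigma$. Since $|\hat z|\le\|z\|_1$, inequality (16) gives
$$\|z\|_1^2\le2D\int|\hat z|^2\,d\nu\qquad\text{for every concentrated }z.\tag{18}$$
In particular, $\Sigma$ satisfies $(i)_s$.

*Failure of $(iv)$.* Let $\psi$ be the trapezoidal function on $\mathbb R/\mathbb Z$ equal to $1$ for $|\xi|\le1/(2L^2)$ and to $0$ for $|\xi|\ge1/(2L)$. It is a normalized convolution of the indicators of two intervals, so Cauchy–Schwarz gives $\|\psi\|_A\le\sqrt{(L+1)/(L-1)}$. Write
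$$\Psi(\omega)=\sum_{i=1}^k\psi(\xi_i)=\sum_{t\in G}w(t)\,\omega(t).$$
The bound on $\|\psi\|_A$, together with (17) for the uniform probability, gives
$$\|w\|_1\le k+1,\qquad0\le w(0)\le3k/L\le\tfrac12,\qquad\|w\|_2^2\le3k^2/L\le1 .$$
Now $\Psi$ is exactly equal to $j$ on $\Sigma$. Every $K$ with spectrum in $\Sigma$ therefore satisfies $\sum_tw(t)K(t)=jK(0)$. It follows that
$$\max_{t\ne0}|K(t)|\ge\frac{j-1/2}{k+1}\,|K(0)|\ge\varepsilon|K(0)|.\tag{19}$$

*Thinning $\Sigma$.* Inequality (19) holds for spectra in any subset of $\Sigma$. To find a small subset that keeps $(i)_s$, we use a special case of a theorem of Brugiapaglia, Dirksen, Jung and Rauhut [1, Theorem 1.1]:

*There is an absolute constant $C_1$ with the following property. Let $X$ be a random vector of $\mathbb C^N$ with coordinates of modulus at most $1$. Let $D'\ge2$ and $J\ge C_1D'\log^2(D')\log(eN)$. With positive probability, $J$ independent copies $X_l$ of $X$ satisfy $\frac1J\sum_l|\langle z,X_l\rangle|^2\ge\frac12$ for all $z$ such that $\|z\|_1^2\le D'$ and $E|\langle z,X\rangle|^2=1$.*

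Take for $X$ a character with law $\nu$, take $D'=2D$, and let $\Omega$ be the set of characters drawn. By (18), a multiple of each concentrated $z$ belongs to the class in the theorem. So $\hat z$ does not vanish identically on $\Omega$. With (15), we obtain:

**$W3$** *There are absolute constants $B,C$ with the following property. For $s\ge2$, $0<\varepsilon\le\frac14$ and every $N\ge\exp(C\log^3s)$, there is a set $\Omega$ of frequencies of $\mathbb Z_N$ which satisfies $(i)_s$ and*
$$|\Omega|\le C\,s^{1+B\varepsilon}\log^3s\,\log N,$$
*and such that every $K$ with spectrum in $\Omega$ has $\max_{t\ne0}|K(t)|\ge\varepsilon|K(0)|$.*

Taking $\varepsilon=1/(2\sigma)$ proves part (b) in $\mathbb Z_N$.

In $\mathbb Z_p^n$, let $q$ be the least power of $p$ that is at least $L$. Choose independent subgroups $H_1,\dots,H_k$ of order $q$. Identify the letters in position $i$ with $H_i$, and put $\phi(a)=\sum a_i$. Then (16) holds with $P_I=\sum_{i\in I}H_i$. Let $\Psi(\omega)$ be the number of the $H_i$ on which $\omega$ is trivial, and let $\Sigma=\{\Psi=j\}$. We have
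$$\bar\nu(\hat G\setminus\Sigma)\le k/q,\qquad\|w\|_1=k,\qquad w(0)=k/q.$$
So (18), (19) and $W3$ follow as before, with $C$ depending on $p$. This completes the proof of the theorem.

## Complements

Take $\varepsilon=1/\log s$ in $W3$, with $\log N$ of order $\log^3s$. We get a set of $O(s\log^2N)$ frequencies that satisfies $(i)_s$, and on which the ratio $\max_{t\neq0}|K(t)|/|K(0)|$ is never below $1/\log s$. By $W1$, every set of this size that satisfies $(i)_s$ allows a ratio $O((\log\log s)^2/\log s)$. The worst case at this size is therefore $(\log s)^{-1+o(1)}$, while a random set gives $O(s^{-1/2})$.

Take instead $\varepsilon=\frac14$. The example then separates exact recovery from restricted isometry, as in [2], but for a partial Fourier matrix. Let $\Phi$ be any matrix with null space $\{z:\hat z|_\Omega=0\}$. Suppose that $\frac12\|x\|_2^2\le\|\Phi x\|_2^2\le\frac32\|x\|_2^2$ for all $x$ carried by $r$ points. We have $j\Phi\delta_0=\Phi\bar w$. Cutting $w$ into blocks of $r$ terms, by decreasing modulus, gives
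$$j\le\sqrt3\,\big(\|w\|_2+\|w\|_1/\sqrt r\big)\le\sqrt3\,\big(1+(k+1)/\sqrt r\big).$$
Hence $r\le75$, however large $s$ is.

Two points are left open. I do not know whether the factor $\log\sigma$ in (a) can be removed for cyclic groups. Also, the examples require $\log N\ge C\log^3s$. I do not know whether $(i)_s$ with $s\ge N^\eta$, for a small fixed $\eta>0$ and large $N$, forces some $K$ with spectrum in $\Omega$ to satisfy $(iv)_2$, whatever the size of $\Omega$.
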